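\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\dist}{\mathsf{d}}
\newcommand{\mtp}{$\mathrm{MTP}_2$}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\begin{document}

\title[Attractive random fields with missing nodes]{Estimation of attractive Markov random fields with missing nodes in transportation distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of the joint law of $p$ observed nodes of an attractive Markov random field with bounded states, when an arbitrary and possibly infinite set of nodes is missing. The loss is the transportation (Wasserstein) distance per node. For any fixed accuracy, $p^{O(\log\log p)}$ independent samples suffice, with no condition on the graph or on the strength of the interactions. The bound holds for all multivariate totally positive laws on $[0,1]^p$, and is attained by an estimator that is not computationally efficient. Over this larger class no power of $\log p$ is enough: $\exp\{c(\log p/\log\log p)^{1/4}\}$ samples are necessary. For binary attractive fields whose average over the observed nodes stays within $O(p^{-1/2})$ of a set of well separated values, we give a polynomial-time estimator that uses $O(\log p)$ samples. This covers ferromagnetic Ising models in a uniformly positive external field at every temperature.
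\end{abstract}

\maketitle

\section{Introduction and statement of the results}

Sparse Markov random fields can be estimated from a number of samples that is logarithmic in the number of nodes, provided that every node is observed (see for instance \cite{rwl}). Much less is known when nodes are missing. Consider an auto-model (\cite{besag}) on a countable set of nodes $\mathcal S$, that is, a random field with conditional densities
\begin{equation}\label{model}
f^{(s)}_\theta(u\mid x)\propto\exp\Big\{A_s(u)+\sum_{\ell\ne s}\theta(s,\ell)B(u,x_\ell)\Big\},\qquad s\in\mathcal S .
\end{equation}
We see $n$ independent copies of the field on a set of $p$ nodes. The law $\mu$ of these nodes is in general not an auto-model. \cite{atchade} fitted an auto-model to such data and bounded the error in terms of the strength of the links between observed and missing nodes. His bound is informative when these links are weak or few. We ask what can be estimated when nothing is assumed about their strength or their number.

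The matrix $\theta$ cannot. In the binary case, a missing node with two neighbors has the same effect as an edge. For this reason \cite{mms} proposed to estimate $\mu$ itself, in transportation distance, and to return a procedure that generates new samples. They gave a polynomial-time algorithm for Ising models of bounded degree at high temperature, with couplings of either sign. They showed that at low temperature the problem is hard if one-way functions exist. They also showed that, computation aside, a sample size polynomial in the total number of nodes suffices. That bound says nothing when the missing part is infinite.

We treat attractive fields, the standard example being $B(u,v)=uv$ with $\theta(s,\ell)\ge0$. For these, \cite{bkm} and \cite{goel} recover the Markov blankets of the observed nodes when the blankets have bounded size. This excludes a missing component that touches many observed nodes, such as the exterior of a large window in a lattice.

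We use a single property of attractive fields, multivariate total positivity, which survives marginalization. In the Gaussian case this property alone allows consistent estimation, in symmetrized Stein loss, when $\log p=o(n)$ and the correlations are bounded away from one (\cite{sgj}). Nonparametric rates are known in dimension two (\cite{hmrr}).

The goal of the paper is to show that total positivity removes the curse of dimensionality for the transportation distance. At fixed accuracy, the sample size $n^\star(p)$ required over all totally positive laws satisfies
\[
\exp\big\{c(\log p/\log\log p)^{1/4}\big\}\;\le\; n^\star(p)\;\le\;p^{\,C\log\log p},
\]
the lower bound holding for small enough accuracy and large $p$. Without attractiveness, $e^{cp}$ samples are needed. For binary attractive fields that satisfy a condition on the fluctuations of their average, $O(\log p)$ samples and polynomial time suffice. This extends the algorithmic result of \cite{mms}, in the ferromagnetic case, to low temperatures, unbounded degrees and infinitely many missing nodes.

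Section \ref{setting} describes the setting and Section \ref{results} states the results. The proofs are in Section \ref{proofs}.

\subsection{The setting}\label{setting}
For $x,y\in[0,1]^p$ put $\dist(x,y)=p^{-1}\sum_s|x_s-y_s|$ and $\bar x=p^{-1}\sum_s x_s$. The transportation distance between two laws on $[0,1]^p$ is
\[
W(\mu,\nu)=\min\big\{\PE\,\dist(X,X'):\;X\sim\mu,\;X'\sim\nu\big\}=\max_\phi\,\{\mu(\phi)-\nu(\phi)\},
\]
where $\phi:[0,1]^p\to[0,1]$ ranges over the functions that are $1$-Lipschitz for $\dist$. In the binary case, $W(\mu,\nu)\le\epsilon$ means that a sample of $\nu$ becomes a sample of $\mu$ after changing at most $\epsilon p$ nodes on average.

A nonnegative function $f$ on a product of ordered sets is multivariate totally positive of order two (\mtp) if
\begin{equation}\label{mtp}
f(x)f(y)\le f(x\vee y)f(x\wedge y)\qquad\text{for all }x,y,
\end{equation}
where maxima and minima are taken coordinatewise. Let $\mathcal P_p$ be the weak closure of the set of laws on $[0,1]^p$ that have an \mtp\ density with respect to a product measure. Our basic assumption on the law of the observed nodes is the following.

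\medskip
\noindent\textbf{A1.} $\mu\in\mathcal P_p$.
\medskip

For a law on $\{0,1\}^p$, A1 says that the mass function satisfies (\ref{mtp}).

\begin{example}[Attractive auto-models]
In (\ref{model}), let the state space be a compact subset of $[0,1]$. Let $A_s$ and $B$ be bounded, with $B$ symmetric and supermodular. Let $\theta$ be symmetric, with nonnegative and summable rows. Up to rescaling the states, this includes the auto-logistic and auto-binomial models with nonnegative interactions and arbitrary external fields. Every finite-volume Gibbs distribution, with any fixed boundary condition, is \mtp, and so are its marginals. Hence A1 holds, for any set of observed nodes, under every limit of such distributions. In particular it holds under every extremal Gibbs measure (\cite{georgii}, Theorem 7.12).
\end{example}

\begin{rem}
Some restriction on the signs is needed. Auto-logistic models with missing nodes and couplings of both signs approximate every law on $\{0,1\}^p$ (\cite{lb}). Among these are the uniform laws on an unknown half of a code with $e^{cp}$ words at mutual distance at least $1/4$. Estimating them in $W$ takes exponentially many samples.
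\end{rem}

\begin{rem}
A small Kullback--Leibler divergence per node does not imply a small value of $W$. Give the two constant configurations the weights $(1/3,2/3)$ under $\mu$ and $(2/3,1/3)$ under $\nu$. Both laws are \mtp, the divergence per node is $O(1/p)$, and $W(\mu,\nu)=1/3$. An estimator that is accurate in $W$ must reproduce the collective fluctuations of the field.
\end{rem}

\subsection{Sample size and computation}\label{results}
Let $\omega$ be a finite or countable family of independent fair bits, and let $g$ be a $\{0,1\}$-valued function of $\omega$. The influence $\Inf_e(g)$ is the probability that flipping the bit $e$ changes $g$. The total influence is $\Inf(g)=\sum_e\Inf_e(g)$. Both upper bounds rest on the following representation.

\begin{theo}\label{thm1}
Let $\mu$ be a strictly positive \mtp\ law on $\{0,1\}^p$. There is a nondecreasing map $T=(T_1,\dots,T_p)$ of countably many fair bits such that $T(\omega)\sim\mu$ and
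\[
\frac1p\sum_{s=1}^p\Inf(T_s)\le4\log_2(4p).
\]
\end{theo}
\begin{proof} See Section \ref{proof1}. \end{proof}

The map is the usual sequential sampler. It was used to carry influence inequalities over to monotonic measures by \cite{gg} and \cite{drt}, and the passage to binary digits goes back to \cite{bkkkl}. We run it in a random order, as in the pinning lemma of \cite{montanari}. What we add is the logarithmic bound, which holds however strong the correlations are.

\begin{theo}\label{thm2}
For every $\epsilon>0$ there is a constant $C=C(\epsilon)$ with the following property. For $p\ge3$ and $n\ge p^{C\log\log p}$, there is an estimator $\hat\mu_n$ based on $n$ i.i.d. observations such that, for every law $\mu$ on $[0,1]^p$,
\[
\PE\,W(\hat\mu_n,\mu)\le\epsilon+3\inf_{\nu\in\mathcal P_p}W(\mu,\nu).
\]
In particular, $\PE\,W(\hat\mu_n,\mu)\le\epsilon$ under A1.
\end{theo}
\begin{proof} See Section \ref{proof2}. \end{proof}

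The estimator is found by exhaustive search. In view of the Gaussian result quoted above, one might expect a sample size polynomial in $\log p$ to be enough. It is not.

\begin{theo}\label{thm3}
There is an absolute constant $c>0$ such that, for all large $p$ and all $n\le\exp\{c(\log p/\log\log p)^{1/4}\}$,
\[
\inf_{\hat\mu_n}\;\sup_{\mu}\;\PE\,W(\hat\mu_n,\mu)\ge c ,
\]
where the supremum is over the \mtp\ laws on $\{0,1\}^p$.
\end{theo}
\begin{proof} See Section \ref{proof3}. \end{proof}

\begin{rem}
The two bounds do not match, and we do not know whether polynomially many samples suffice under A1. The laws used in Theorem \ref{thm3} have interactions of high order. We do not claim that lower bound for the subclass of marginals of pairwise attractive models.
\end{rem}

The laws in Theorem \ref{thm3} fluctuate on many scales at once. The next assumption, with a parameter $r\ge1$, excludes this behavior. It concerns only the real random variable $\bar X$.

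\medskip
\noindent\textbf{A2.} There is a set $V\subset[0,1]$, any two points of which are at least $1/r$ apart, such that $\PE_\mu\min_{t\in V}(\bar X-t)^2\le r/p$.
\medskip

\begin{theo}\label{thm4}
For every $\epsilon>0$ and $r\ge1$ there are a constant $C=C(\epsilon,r)$ and a randomized algorithm with the following property. Let $p\ge2$ and let $\mu$ be a law on $\{0,1\}^p$ that satisfies A1 and A2. From $\lceil C\log p\rceil$ i.i.d. observations, and in time at most $p^C$, the algorithm returns Boolean functions $g_1,\dots,g_p$ of fair bits $\omega$, each depending on at most $C$ bits. The law $\hat\mu$ of $(g_1(\omega),\dots,g_p(\omega))$ satisfies $\PE\,W(\hat\mu,\mu)\le\epsilon$.
\end{theo}
\begin{proof} See Section \ref{proof4}. \end{proof}

The algorithm does not need to know $V$. The constant $C$ grows very quickly as $\epsilon\to0$, and we make no claim of practicality.

\subsubsection{Comment on A2}
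If $\Var(\sum_sX_s)\le rp$, then A2 holds with $V=\{\PE\bar X\}$. In each of the following examples the set of observed nodes is arbitrary.

\begin{example}[Ferromagnets in a positive field]
Take an Ising model with spins $2X_s-1$ on any graph, with nonnegative couplings and fields, and with free or plus boundary conditions. Suppose that the field is at least $h>0$ at the observed nodes. Let $m(t)$ be the expected sum of the observed spins when their fields are lowered by $h-t$. On $[0,h]$ this function is nonnegative, and it is concave by the GHS inequality (\cite{ghs}). Hence $hm'(h)\le p$. Since $m'(h)=4\Var(\sum_sX_s)$, A2 holds with $r=\max\{1,1/(4h)\}$, at every temperature.
\end{example}

\begin{example}[Arbitrary fields]
Let $\mu$ be any \mtp\ law on $\{0,1\}^p$ and let $\mu_h(x)\propto\mu(x)e^{hp\bar x}$. The derivative of $h\mapsto\PE_{\mu_h}\bar X$ is $p\Var_{\mu_h}(\bar X)$, and its integral over $\mathbb R$ is at most $1$. So $\mu_h$ satisfies A1 and A2 for all $h$ outside a set of Lebesgue measure at most $1/r$.
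\end{example}

\begin{example}[Phase coexistence]
Take the nearest-neighbor ferromagnetic Ising model on $\mathbb Z^d$ in zero field, at any temperature other than the critical one. Its plus and minus states have summable covariances (see \cite{dgr} and the references there). These states and their symmetric mixture therefore satisfy A2, with $V$ the set of their two means and $r$ depending only on $d$ and the temperature. The mixture satisfies A1 because it is a limit of finite ferromagnets whose boundary is merged into one spin.
\end{example}

\section{Proofs}\label{proofs}

\subsection{Some basic facts}\label{facts}
Products of \mtp\ functions are \mtp, and the property is preserved when coordinates are fixed, or are integrated out against a product measure (\cite{kr}). We use two consequences.
\begin{enumerate}
\item[(i)] If $X$ has an \mtp\ density and the functions $\phi_l$ are nondecreasing with finitely many values, then $(\phi_1(X_{s_1}),\dots,\phi_m(X_{s_m}))$ is \mtp. The indices $s_l$ may repeat.
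\item[(ii)] Flipping each coordinate of a binary \mtp\ vector independently, with a probability in $(0,1/2]$, gives a strictly positive \mtp\ law.
\end{enumerate}
Under an \mtp\ law, nondecreasing functions are nonnegatively correlated (\cite{fkg}). For a strictly positive binary \mtp\ law, $\PP(X_s=1\mid X_J=x_J)$ is nondecreasing in $x_J$.

We also need two results on Boolean functions of fair bits. A character is a function $(-1)^{\sum_{e\in E}\omega_e}$ with $E$ finite. The first result is the junta theorem of \cite{friedgut}, in the form given in \cite{od}, Section 9.6. Its proof is the same for countably many bits.

\begin{prop}\label{junta}
For all $I,\epsilon>0$ there is $\lambda=\lambda(I,\epsilon)\in(0,1)$ such that, if $\Inf(g)\le I$ and $E=\{e:\Inf_e(g)\ge\lambda\}$, then $\PE\,(g-\PE[g\mid\omega_E])^2\le\epsilon$. Moreover $|E|\le I/\lambda$.
\end{prop}

The second is the Fourier concentration theorem of \cite{kklms}. Their theorem gives the statement below when $\Var(g)\ge\epsilon$, and otherwise the constant character suffices.

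\begin{prop}\label{sparse}
For every $\epsilon>0$ there is $C=C(\epsilon)$ with the following property. If $I\ge2$ and $g$ is a Boolean function of finitely many bits with $\Inf(g)\le I$, then there is a set of at most $\exp(CI\log I)$ characters such that the projection $\psi$ of $g$ on their span satisfies $\PE(g-\psi)^2\le\epsilon$.
\end{prop}

\subsection{The sequential sampler: proof of Theorem \ref{thm1}}\label{proof1}
Let $\pi$ be a uniformly random ordering of the nodes. Independently, let $U_j=\sum_{a\ge1}2^{-a}\omega_{j,a}$, $1\le j\le p$, be uniform variables built from fair bits. We call $j$ the position and $a$ the depth of the bit $\omega_{j,a}$. Define recursively
\begin{equation}\label{kr}
Y_j=\mathbf 1\{U_j>1-q_j\},
\end{equation}
where $q_j=q_j(Y_{<j})$ and $q_j(y)=\mu(X_{\pi(j)}=1\mid X_{\pi(l)}=y_l,\ l<j)$. Set $X_{\pi(j)}=Y_j$. For every $\pi$ the vector $X$ has law $\mu$, so $X$ is independent of $\pi$. Since each function $q_j$ is nondecreasing, $X$ is a nondecreasing function of $\omega$. Influences are always computed with $\pi$ fixed.

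Put
\begin{align*}
v(u)&=\PE\,\Var(\bar X\mid\pi,Y_{\le u}),\\
\beta_j&=\PE[\bar X\mid\pi,Y_{<j},Y_j=1]-\PE[\bar X\mid\pi,Y_{<j},Y_j=0].
\end{align*}
The martingale $\PE[\bar X\mid\pi,Y_{\le j}]$ has increments $\beta_j(Y_j-q_j)$. Hence
\[
\sigma_j^2:=\PE\big[q_j(1-q_j)\beta_j^2\big]=v(j-1)-v(j).
\]

Fix $\pi$ and $U_{<j}$, and let $q=\min(q_j,1-q_j)$. Flipping $\omega_{j,a}$ preserves the law of $U_j$ and moves it by $2^{-a}$. It therefore changes $Y_j$ with probability at most $\min(2^{1-a},2q)\le2\sqrt{2^{-a}q}$. The sum of these probabilities over $a$ is at most $7\sqrt{q_j(1-q_j)}$.

If $Y_j$ does not change, nothing changes. If it does, the two continuations of (\ref{kr}) are ordered coordinatewise. Their distance $\dist$ is then the difference of their averages, and its conditional expectation is $\beta_j$. Consequently
\begin{equation}\label{col}
\frac1p\sum_{i=1}^p\sum_{a\ge1}\Inf_{j,a}(Y_i)\le7\,\PE\Big[\sqrt{q_j(1-q_j)}\,\beta_j\;\Big|\;\pi\Big].
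\end{equation}
Summing over $j$ and using Jensen's inequality,
\begin{equation}\label{tau}
\PE\,\frac1p\sum_{i=1}^p\Inf(Y_i)\le7\sum_{j=1}^p\sigma_j .
\end{equation}

Given $X$, the variables $Y_1,\dots,Y_u$ are a sample without replacement from its coordinates. Their average estimates $\bar X$ with mean squared error at most $1/(4u)$, so $v(u)\le1/(4u)$. By the Cauchy--Schwarz inequality,
\[
\sum_{u<j\le\min(2u,p)}\sigma_j\le\sqrt{u\,v(u)}\le\frac12 .
\]
Also $\sigma_1\le1/2$. Taking $u=1,2,4,\dots$ gives $\sum_j\sigma_j\le\frac12\log_2(4p)$. By (\ref{tau}), some ordering $\pi$ yields the required map. \qed

\subsection{The general estimator: proof of Theorem \ref{thm2}}\label{proof2}
Let $\epsilon<1$. We build a finite $11\epsilon$-net of $\mathcal P_p$ and select one of its elements.

\subsubsection{A net for binary laws}
Let $\nu$ be a strictly positive \mtp\ law on $\{0,1\}^P$, and let $T$ be the map constructed above. Put $m=\lceil\log_2(P/\epsilon)\rceil$ and freeze all bits of depth greater than $m$. The frozen and the original recursions can first disagree at step $j$ only if $1-q_j$ lies in the dyadic interval selected by the first $m$ digits of $U_j$. Whatever the frozen values, they therefore disagree with probability at most $P2^{-m}\le\epsilon$. By averaging, we can choose the frozen values so that the bound of Theorem \ref{thm1} still holds.

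All but $\epsilon P$ coordinates of the frozen map have total influence at most $I=4\log_2(4P)/\epsilon$. Replace the exceptional coordinates by $0$. Approximate each of the others, using Proposition \ref{sparse}, by a combination of at most $M=\lceil\exp(CI\log I)\rceil$ characters, and round the coefficients to multiples of $\epsilon/M$. The mean squared error is then at most $2\epsilon$. Thresholding at $1/2$ gives a Boolean function that errs with probability at most $8\epsilon$.

The law of the resulting map is within $10\epsilon$ of $\nu$. There are $2^{Pm}$ characters, so the logarithm of the number of such maps is at most $PM\{Pm+\log(5M/\epsilon)\}$. By fact (ii), this finite family is within $10\epsilon$ of every \mtp\ law on $\{0,1\}^P$, strictly positive or not.

\subsubsection{General states}
Let $\kapp=\lceil1/\epsilon\rceil$ and $P=\kappa p$. Encode $x_s\in[0,1]$ by the bits $\mathbf 1\{x_s\ge a/\kappa\}$, $1\le a\le\kappa$. By fact (i), the encoding of a law with an \mtp\ density is \mtp. Averaging the $\kappa$ bits of each node recovers $x_s$ within $1/\kappa$, and this decoding is $1$-Lipschitz for $\dist$. Since $W$ metrizes weak convergence, we obtain an $11\epsilon$-net $\mathcal N$ of $\mathcal P_p$ with
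\[
\log|\mathcal N|\le p^{C'(\epsilon)\log\log p}.
\]

\subsubsection{Selection}
We use the minimum distance method of \cite{yatracos}. For each pair of elements of $\mathcal N$, choose a function $\phi$ that attains the maximum in the definition of $W$. Let $\Phi$ be the set of these functions, and write $\|\nu-\nu'\|_\Phi=\max_{\phi\in\Phi}|\nu(\phi)-\nu'(\phi)|$. This quantity is at most $W(\nu,\nu')$, with equality on $\mathcal N$.

Let $\mu_n$ be the empirical law, and let $\hat\mu_n\in\mathcal N$ minimize $\|\cdot-\mu_n\|_\Phi$. For every $\nu\in\mathcal N$,
\[
W(\hat\mu_n,\nu)=\|\hat\mu_n-\nu\|_\Phi\le2\|\nu-\mu_n\|_\Phi\le2W(\nu,\mu)+2\|\mu-\mu_n\|_\Phi .
\]
By Hoeffding's inequality, $\PE\|\mu-\mu_n\|_\Phi\le\{\log(2|\mathcal N|^2)/(2n)\}^{1/2}$, which is at most $\epsilon$ for the stated $n$. Hence $\PE\,W(\hat\mu_n,\mu)\le35\epsilon+3\inf_{\nu\in\mathcal P_p}W(\mu,\nu)$. Rescaling $\epsilon$ ends the proof. \qed

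\subsection{The lower bound: proof of Theorem \ref{thm3}}\label{proof3}
The field is a random walk indexed by a tree and observed at the leaves. The joint law of the steps out of each vertex carries a small perturbation that is hard to estimate. Two walks with different perturbations tend to separate while they agree, and their steps are almost uncorrelated while they disagree. Along the tree these two effects add up to a distance of order one.

\subsubsection{Construction}
Let $k$ be a large power of two, and put $L=k^4$, $M=k^7$ and $\rho=k^{-3}$. On $\{\pm1\}^k$ let $\nu_0(z)\propto\exp\{(z_1+\dots+z_k)^2/(4k)\}$. For a function $\zeta:\{\pm1\}^{k-2}\to\{\pm1\}$ define
\[
\nu_\zeta(z)=\nu_0(z)\Big(1+\frac{z_1-z_2}{8k}\,\zeta(z_3,\dots,z_k)\Big).
\]
Exchanging $z_1$ and $z_2$ shows that $\nu_\zeta$ is a probability law under which $\sum_iz_i$ has mean zero. The mixed second differences of $\log\nu_0$ equal $2/k$. Those of the logarithm of the second factor are at least $-2\log\frac{4k+1}{4k-1}\ge-2/k$. Hence $\nu_\zeta$ is \mtp.

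Let $w(y)=\nu_0(z_1\ne z_2,\,(z_3,\dots,z_k)=y)$. Then
\begin{equation}\label{tv}
\|\nu_\zeta-\nu_{\zeta'}\|_{\rm TV}=\frac1{4k}\sum_yw(y)\mathbf 1\{\zeta(y)\ne\zeta'(y)\}.
\end{equation}
Since $\nu_0\le e^{k/4}2^{-k}$, we have $w(y)\le2^{1-k/2}$. Since the one-site conditional probabilities of $\nu_0$ are at least $1/(1+e)$, we have $\sum_yw(y)\ge1/4$.

Let $\mathbb F$ be the field with $M$ elements. Split it into $M/k$ ordered blocks of size $k$, and fix an injection $\iota:\{-L,\dots,L\}\to\mathbb F$. Take a rooted tree of depth $L$ in which each internal vertex $x$ has children $x(a,b)$, $(a,b)\in\mathbb F^2$. The parameter $\boldsymbol\zeta$ consists of one function $\zeta$ for each internal vertex and each block. At each internal vertex draw $z^x\in\{\pm1\}^{\mathbb F}$, all blocks at all vertices being independent with their laws $\nu_\zeta$. Set $S=0$ at the root, and
\[
S_{x(a,b)}=S_x+z^x\big(a+\iota(S_x)\,b\big).
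\]

We check that $(S_x)$ is \mtp, where a vertex at depth $l$ takes values in $\{-l,-l+2,\dots,l\}$. The mass function is the product, over internal $x$, of the conditional laws of the children given $S_x$. Take two points in the support of one factor. If they have the same value of $S_x$, then (\ref{mtp}) holds by fact (i), because $z^x$ is \mtp. Otherwise the two values of $S_x$ differ by at least $2$. The two points are then ordered coordinatewise, and (\ref{mtp}) is an equality.

Let $H=Rk^2$, where the integer $R$ is an absolute constant chosen below. The observed nodes are the bits $\mathbf 1\{S_x>t\}$, for all leaves $x$ and all integers $-H\le t<H$. Their law $\mu_{\boldsymbol\zeta}$ is \mtp\ by fact (i), and their number is $p_k=2HM^{2L}$.

\begin{lemma}\label{sep}
There are absolute constants $R$ and $c_0>0$ such that the following holds for large $k$. If the block laws under $\boldsymbol\zeta$ and $\boldsymbol\zeta'$ are at total variation distance at least $1/(80k)$, at every vertex and every block, then $W(\mu_{\boldsymbol\zeta},\mu_{\boldsymbol\zeta'})\ge c_0$.
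\end{lemma}

\begin{proof}
Any coupling of the observed nodes extends to a coupling of $(z,S)$ and $(z',S')$. Let $x_0,\dots,x_L$ be an independent, uniformly chosen path from the root to a leaf. Each of $(S_{x_l})_l$ and $(S'_{x_l})_l$ is a simple symmetric random walk. Hence $D_l=S_{x_l}-S'_{x_l}$ satisfies $\PE D_l^2\le4L$ and $\PE D_L^4\le48L^2$.

Fix $l<L$, and let $\PE_l$ denote expectation given both trees and $x_0,\dots,x_l$. Write $z,z'$ for the two vectors at $x_l$, and $\bar z,\bar z'$ for their averages. Each average is a mean of $M/k$ independent centered variables bounded by $1$, so it has $L^2$ norm at most $\rho$. Moreover
\begin{equation}\label{drift}
\PE_l(D_{l+1}-D_l)=\bar z-\bar z'.
\end{equation}

If $D_l\ne0$, the map $(a,b)\mapsto(a+\iota(S_{x_l})b,\;a+\iota(S'_{x_l})b)$ is a bijection of $\mathbb F^2$. Hence $\PE_l(D_{l+1}-D_l)^2=2-2\bar z\bar z'$ on this event. With (\ref{drift}) and the Cauchy--Schwarz inequality, this gives
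\[
\PE D_{l+1}^2\ge\PE D_l^2+2\PP(D_l\ne0)-8\rho\sqrt L-2\rho^2 .
\]
Summing over $l$,
\begin{equation}\label{second}
\PE D_L^2\ge2\sum_{l<L}\PP(D_l\ne0)-\frac{10L}{k}.
\end{equation}

If $D_l=0$, then $\PE_l|D_{l+1}|$ is twice the fraction of coordinates at which $z$ and $z'$ differ. For each block at $x_l$, choose an event whose probability under $\boldsymbol\zeta$ exceeds its probability under $\boldsymbol\zeta'$ by at least $1/(80k)$. Let $\phi(z)$ be the number of these events that occur, divided by $M$. The fraction of disagreements is at least $\phi(z)-\phi(z')$.

Given $x_l$, this difference has mean at least $1/(80k^2)$, and each of its two terms has standard deviation at most $(kM)^{-1/2}\le\rho$. Whatever the coupling,
\[
\PE\big[|D_{l+1}|\,\mathbf 1\{D_l=0\}\big]\ge\frac{\PP(D_l=0)}{40k^2}-4\rho .
\]
On $\{D_l\ne0\}$, (\ref{drift}) gives $\PE_l|D_{l+1}|\ge|D_l|-|\bar z-\bar z'|$. Adding the two cases and summing over $l$,
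\begin{equation}\label{first}
\PE|D_L|\ge\frac1{40k^2}\sum_{l<L}\PP(D_l=0)-6k .
\end{equation}

One of the sums in (\ref{second}) and (\ref{first}) is at least $L/2$. By H\"older's inequality, $\PE|D_L|\ge(\PE D_L^2)^{3/2}(\PE D_L^4)^{-1/2}$. In both cases, therefore, $\PE|D_L|\ge c_1k^2$ for an absolute constant $c_1>0$ and all large $k$.

The expected distance between the two observed vectors is $(2H)^{-1}$ times the expected absolute difference of $S_{x_L}$ and $S'_{x_L}$, both truncated to $[-H,H]$. Truncation changes each of them by at most $L/H=k^2/R$ in $L^1$. With $R=\lceil4/c_1\rceil$, the expected distance is at least $c_1/(4R)$.
\end{proof}

\subsubsection{Conclusion}
Let $n\le2^{k/3}$, and let all the signs in $\boldsymbol\zeta$ be independent and uniform. Reveal to the statistician all the vectors $z^x$ in the $n$ observations, which can only lower the Bayes risk. Let $\boldsymbol\zeta'$ be a conditionally independent draw from the posterior. By the triangle inequality, every estimator has Bayes risk at least $\frac12\PE\,W(\mu_{\boldsymbol\zeta},\mu_{\boldsymbol\zeta'})$.

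In a given block, the likelihood involves $\zeta(y)$ for at most $n$ values of $y$. The other values have total weight at least $1/4-n2^{1-k/2}\ge1/5$. Given the data, the events $\{\zeta(y)\ne\zeta'(y)\}$ at these values are independent and have probability $1/2$. By Hoeffding's inequality, the sum in (\ref{tv}) is less than $1/20$ with probability at most $\exp(-2^{k/2}/400)$. The tree has $\exp\{O(k^4\log k)\}$ blocks. So for large $k$, Lemma \ref{sep} applies with probability at least $1/2$, and the Bayes risk is at least $c_0/4$.

For general $p$, take the largest power of two $k$ with $p_k\le p$. Repeat every node $\lfloor p/p_k\rfloor$ times and set the remaining nodes to $0$. This preserves the \mtp\ property and reduces distances by a factor of at most $2$. Since $\log p_k$ is of order $k^4\log k$, $k$ is of order $(\log p/\log\log p)^{1/4}$. \qed

\subsection{The polynomial-time estimator: proof of Theorem \ref{thm4}}\label{proof4}
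One could estimate the functions $q_j$ and run (\ref{kr}) with the estimates. We have no control on how errors would then propagate. Instead we use the estimates only on real data, to reconstruct the bits $\omega$ behind each observation. We then regress each node on these bits.

\subsubsection{Preliminaries}
Let $\epsilon\le1/4$. Flip each observed value independently with probability $\epsilon$. This moves $\mu$ by at most $\epsilon$ in $W$, makes it strictly positive and preserves A1. The new law satisfies A2 with $2r$ in place of $r$, and with the set $\epsilon+(1-2\epsilon)V$. From now on $\mu$, $r$ and $V$ denote the new objects. The algorithm draws a random ordering $\pi$, and we use the notation of Section \ref{proof1}.

To bound $v(u)$, estimate $\bar X$ by the point of $V$ nearest to $u^{-1}\sum_{j\le u}Y_j$. This is the point of $V$ nearest to $\bar X$, unless $\bar X$ is at distance at least $1/(4r)$ from $V$ or from that sample mean. By A2, Markov's inequality and Hoeffding's inequality for sampling without replacement,
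\[
v(u)\le17r^3/p+2\exp\{-u/(8r^2)\}.
\]
Put $w_j=j^{-2}+p^{-1}$, so that $\sum_{j\le p}w_j\le3$. Summation by parts, with $v(p)=0$, gives
\begin{equation}\label{gamma}
\sum_{j=1}^p\frac{\sigma_j^2}{w_j}\le\sum_{u=0}^{p-1}v(u)\big\{\min((u+1)^2,p)-\min(u^2,p)\big\}\le\Gamma,
\end{equation}
where $\Gamma$ depends only on $r$. In particular $\sum_j\sigma_j\le\tau:=\sqrt{3\Gamma}$.

Set $I=7\tau/\epsilon$ and let $\lambda=\lambda(I,\epsilon)$ be as in Proposition \ref{junta}. Put $K=\lceil I/\lambda\rceil$ and $m=\lceil\log_2(2/\lambda)\rceil$. A number $\eta>0$, depending only on these constants, is chosen at the end. We model only the first $p'=\lceil(1-\epsilon)p\rceil$ positions and output $0$ at the others, at a cost of at most $\epsilon$. The data are split into two halves.

\subsubsection{Estimating the conditional probabilities}
Fix $j<i\le p'$. When $Y_j$ is changed from $0$ to $1$, the conditional means of the $p-j$ later nodes all increase, by a total of at most $p\beta_j$. The node $\pi(i)$ is uniform among them, and $p-j\ge\epsilon p$. The argument that led to (\ref{col}) therefore gives $\PE\,\Inf(Y_i)\le4+7\tau/\epsilon$.

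By Markov's inequality and Proposition \ref{junta}, there is a constant $K_1=K_1(\epsilon,r,\eta)$ with the following property. With probability at least $1-\eta^2/4$ over $\pi$, there is a set $J$ of at most $K_1$ positions such that, for this $\pi$,
\[
\PE\,(Y_i-\PE[Y_i\mid U_J])^2\le\eta^2/4 .
\]
Take conditional expectations given $U_{<i}$. The same bound then holds for $q_i-\PE[q_i\mid U_{J'}]$, where $J'=J\cap\{1,\dots,i-1\}$. By Lemma \ref{compare} below, it also holds for $q_i-\PE[q_i\mid Y_{J'}]$.

Using the first half of the data, let $\hat q_i$ be the least squares predictor of $Y_i$ among the $[0,1]$-valued functions of at most $K_1$ of the variables $Y_1,\dots,Y_{i-1}$. It is found in polynomial time by enumerating the subsets. The empirical frequencies of all patterns on at most $K_1+1$ nodes have expected maximal error $O(\sqrt{\log p/n})$. Put
\[
e_i^2=\PE\big[(\hat q_i-q_i)^2\mid\pi,\text{ first half}\big],
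\]
where both functions are evaluated at a new observation. For $n\ge C\log p$ we obtain
\begin{equation}\label{ei}
\PE\,e_i^2\le\eta^2\qquad\text{for every }i\le p'.
\end{equation}

\subsubsection{Reconstructing the bits}
Condition on $\pi$ and on the first half of the data. For an observation $Y$ in the second half, draw independent uniform variables $\xi_j$ and put
\begin{equation}\label{invert}
U_j=\begin{cases}1-q_j\xi_j&\text{if }Y_j=1,\\(1-q_j)\xi_j&\text{if }Y_j=0.\end{cases}
\end{equation}
The pair $(U,Y)$ then has the same law as in (\ref{kr}). The algorithm computes $\hat U_j$, $j\le p'$, by the same formula with $\hat q_j$ in place of $q_j$. Let $\omega$ and $\hat\omega$ be the digits of $U$ and $\hat U$.

We have $|U_j-\hat U_j|\le|q_j-\hat q_j|$, and $U_j$ is uniform and independent of $Y_{<j}$. Hence the first $m$ digits of $U_j$ and $\hat U_j$ differ with probability at most $2^{m+1}e_j$.

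\subsubsection{Fitting the generator}
Call a rule any Boolean function $g$ of at most $K$ bits, each of position at most $p'$ and depth at most $m$. Let $J(g)$ be the set of positions of these bits. The number of rules is polynomial in $p$. For a family $\alpha=(\alpha_i)_{i\le p'}$ of probability distributions on the rules, put
\begin{gather*}
R(\alpha)=\frac1p\sum_{i,g}\alpha_i(g)\,\PP(g(\omega)\ne Y_i),\\
u_j(\alpha)=\frac1p\sum_{i,g}\alpha_i(g)\mathbf 1\{j\in J(g)\},\qquad
Q(\alpha)=\sum_{j\le p'}\frac{u_j(\alpha)^2}{w_j}.
\end{gather*}
Let $\hat R(\alpha)$ be the empirical version of $R(\alpha)$ on the second half of the data, with $\hat\omega$ in place of $\omega$.

The algorithm finds $\hat\alpha$ that minimizes $\hat R+\eta Q$ up to an error $\epsilon$. This is a convex quadratic program of polynomial size. The penalty prevents many nodes from relying on a few badly reconstructed bits. The algorithm then draws a rule from $\hat\alpha_i$ for the node $\pi(i)$. Feeding the same $\omega$ to these rules and to (\ref{kr}) is a coupling, so
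\begin{equation}\label{final}
\PE\,W(\hat\mu,\mu)\le\PE R(\hat\alpha)+\epsilon .
\end{equation}

Let $\Delta$ be the maximum, over $(i,g)$, of the absolute difference between $\PP(g(\hat\omega)\ne Y_i)$ and its empirical version. For $n\ge C\log p$ we have $\PE\Delta\le\epsilon$. For every $\alpha$,
\[
|R(\alpha)-\hat R(\alpha)|\le\Delta+2^{m+1}\sum_{j\le p'}u_j(\alpha)e_j\le\Delta+\eta Q(\alpha)+Z,
\]
where $Z=4^m\eta^{-1}\sum_{j\le p'}w_je_j^2$. By (\ref{ei}), $\PE Z\le3\cdot4^m\eta$. It follows that, for every $\alpha$,
\begin{equation}\label{oracle}
R(\hat\alpha)\le R(\alpha)+2\eta Q(\alpha)+2Z+2\Delta+\epsilon .
\end{equation}

We apply this to a family $\alpha^\star$ of point masses. If $\Inf(Y_i)\le I$, the rule at $i$ is the conditional expectation of Proposition \ref{junta}, rounded to $0$ or $1$. It errs with probability at most $2\epsilon$. It is indeed a rule, because a bit of depth $a$ has influence at most $2^{1-a}$. For the other $i$ the rule is $0$. By (\ref{tau}) and Markov's inequality, $\PE R(\alpha^\star)\le3\epsilon$.

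Every bit used at $i$ has influence at least $\lambda$ on $Y_i$. So $\lambda u_j(\alpha^\star)$ is at most the left-hand side of (\ref{col}), and $\PE\,u_j(\alpha^\star)^2\le49\sigma_j^2/\lambda^2$. By (\ref{gamma}), $\PE\,Q(\alpha^\star)\le49\Gamma/\lambda^2$.

Choose $\eta$ such that $(98\Gamma/\lambda^2+6\cdot4^m)\eta\le\epsilon$. Then (\ref{oracle}) gives $\PE R(\hat\alpha)\le7\epsilon$. With (\ref{final}) and the initial flipping, the expected distance to the original law is at most $9\epsilon$. Rescaling $\epsilon$ ends the proof. \qed

\subsection{A comparison lemma}
The last lemma says that, for predicting a monotone function, a set of nodes does at least as well as the uniform variables that generated them.

\begin{lemma}\label{compare}
Let $\mu$ be a strictly positive \mtp\ law on $\{0,1\}^p$, fix $\pi$, and let $(U,Y)$ be as in (\ref{kr}). For every nondecreasing function $F=F(Y)$ and every set $J$ of positions,
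\[
\PE\,\Var(F\mid Y_J)\le\PE\,\Var(F\mid U_J).
\]
\end{lemma}

\begin{proof}
The function $\psi=\PE[F\mid U_J]$ is nondecreasing in $U_J$. Represent $U$ by (\ref{invert}), with $\xi$ independent of $Y$. For fixed $Y_j$ and $\xi_j$, the variable $U_j$ is nonincreasing in $q_j$, and $q_j$ is nondecreasing in $Y$. Hence, given $Y_J$ and $\xi$, the variable $\psi$ is a nonincreasing function of the remaining coordinates of $Y$. Their conditional law is \mtp, so $\Cov(F,\psi\mid Y_J,\xi)\le0$. Therefore
\[
\Var(F\mid Y_J)=\Var(F\mid Y_J,\xi)\le\Var(F-\psi\mid Y_J,\xi).
\]
The expectation of the right-hand side is at most $\PE(F-\psi)^2=\PE\,\Var(F\mid U_J)$.
\end{proof}

\begin{thebibliography}{22}

\bibitem[Atchad\'e(2011)]{atchade}
\textsc{Atchad\'e, Y. F.} (2011). Estimation of network structures from partially observed Markov random fields. arXiv:1108.2835.

\bibitem[Besag(1974)]{besag}
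\textsc{Besag, J.} (1974). Spatial interaction and the statistical analysis of lattice systems. \textit{J. Roy. Statist. Soc. Ser. B} \textbf{36} 192--236.

\bibitem[Bourgain et~al.(1992)]{bkkkl}
\textsc{Bourgain, J., Kahn, J., Kalai, G., Katznelson, Y.} and \textsc{Linial, N.} (1992). The influence of variables in product spaces. \textit{Israel J. Math.} \textbf{77} 55--64.

\bibitem[Bresler et~al.(2019)]{bkm}
\textsc{Bresler, G., Koehler, F.} and \textsc{Moitra, A.} (2019). Learning restricted Boltzmann machines via influence maximization. In \textit{Proc. 51st ACM STOC}. arXiv:1805.10262.

\bibitem[Duminil-Copin et~al.(2020)]{dgr}
\textsc{Duminil-Copin, H., Goswami, S.} and \textsc{Raoufi, A.} (2020). Exponential decay of truncated correlations for the Ising model in any dimension for all but the critical temperature. \textit{Comm. Math. Phys.} \textbf{374} 891--921.

\bibitem[Duminil-Copin et~al.(2019)]{drt}
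\textsc{Duminil-Copin, H., Raoufi, A.} and \textsc{Tassion, V.} (2019). Sharp phase transition for random-cluster and Potts models via decision trees. \textit{Ann. of Math.} \textbf{189} 75--99.

\bibitem[Fortuin et~al.(1971)]{fkg}
\textsc{Fortuin, C. M., Kasteleyn, P. W.} and \textsc{Ginibre, J.} (1971). Correlation inequalities on some partially ordered sets. \textit{Comm. Math. Phys.} \textbf{22} 89--103.

\bibitem[Friedgut(1998)]{friedgut}
\textsc{Friedgut, E.} (1998). Boolean functions with low average sensitivity depend on few coordinates. \textit{Combinatorica} \textbf{18} 27--35.

\bibitem[Georgii(1988)]{georgii}
\textsc{Georgii, H.-O.} (1988). \textit{Gibbs Measures and Phase Transitions}. de Gruyter, Berlin.

\bibitem[Goel(2019)]{goel}
\textsc{Goel, S.} (2019). Learning restricted Boltzmann machines with arbitrary external fields. arXiv:1906.06595.

\bibitem[Graham and Grimmett(2006)]{gg}
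\textsc{Graham, B. T.} and \textsc{Grimmett, G. R.} (2006). Influence and sharp-threshold theorems for monotonic measures. \textit{Ann. Probab.} \textbf{34} 1726--1745.

\bibitem[Griffiths et~al.(1970)]{ghs}
\textsc{Griffiths, R. B., Hurst, C. A.} and \textsc{Sherman, S.} (1970). Concavity of magnetization of an Ising ferromagnet in a positive external field. \textit{J. Math. Phys.} \textbf{11} 790--795.

\bibitem[H\"utter et~al.(2020)]{hmrr}
\textsc{H\"utter, J.-C., Mao, C., Rigollet, P.} and \textsc{Robeva, E.} (2020). Optimal rates for estimation of two-dimensional totally positive distributions. arXiv:2006.07727.

\bibitem[Karlin and Rinott(1980)]{kr}
\textsc{Karlin, S.} and \textsc{Rinott, Y.} (1980). Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. \textit{J. Multivariate Anal.} \textbf{10} 467--498.

\bibitem[Kelman et~al.(2020)]{kklms}
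\textsc{Kelman, E., Kindler, G., Lifshitz, N., Minzer, D.} and \textsc{Safra, M.} (2020). Towards a proof of the Fourier-entropy conjecture? \textit{Geom. Funct. Anal.} \textbf{30} 1097--1138.

\bibitem[Le~Roux and Bengio(2008)]{lb}
\textsc{Le Roux, N.} and \textsc{Bengio, Y.} (2008). Representational power of restricted Boltzmann machines and deep belief networks. \textit{Neural Comput.} \textbf{20} 1631--1649.

\bibitem[Moitra et~al.(2021)]{mms}
\textsc{Moitra, A., Mossel, E.} and \textsc{Sandon, C.} (2021). Learning to sample from censored Markov random fields. arXiv:2101.06178.

\bibitem[Montanari(2008)]{montanari}
\textsc{Montanari, A.} (2008). Estimating random variables from random sparse observations. \textit{Eur. Trans. Telecommun.} \textbf{19} 385--403.

\bibitem[O'Donnell(2014)]{od}
\textsc{O'Donnell, R.} (2014). \textit{Analysis of Boolean Functions}. Cambridge University Press.

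\bibitem[Ravikumar et~al.(2010)]{rwl}
\textsc{Ravikumar, P., Wainwright, M. J.} and \textsc{Lafferty, J. D.} (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. \textit{Ann. Statist.} \textbf{38} 1287--1319.

\bibitem[Soloff et~al.(2020)]{sgj}
\textsc{Soloff, J. A., Guntuboyina, A.} and \textsc{Jordan, M. I.} (2020). Covariance estimation with nonnegative partial correlations. arXiv:2007.15252.

\bibitem[Yatracos(1985)]{yatracos}
\textsc{Yatracos, Y. G.} (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \textit{Ann. Statist.} \textbf{13} 768--774.

\end{thebibliography}

\end{document}
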